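\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,a4wide}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Near-Optimal Scheduling of Peer-to-Peer File Dissemination\\ with Arbitrary Upload and Download Capacities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A server holds a file of $M$ equal parts that must reach $N$ peers as early as possible. Every node has its own upload capacity, every peer has its own download capacity, and a peer can forward a part once it has received all of it. We study the centralized problem in which parts are sent uncoded, a peer obtains each part from one sender, and transfer rates may vary freely over time. Minimizing the makespan in this model is strongly NP-hard. We give a polynomial-time approximation scheme: for every fixed $\eps>0$, a schedule within a factor $1+\eps$ of the optimum can be computed in time polynomial in $N$, $M$ and the length of the input. No relation between the capacities, or between $N$ and $M$, is assumed. The best previous guarantee for unrelated upload and download capacities applied to a single part and had a factor of $18$ and an additive term.
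\end{abstract}

\section{Introduction}

Consider a server that has to deliver a file, cut into $M$ parts of the same size, to $N$ peers. The peers help by passing on parts that they have already received, and the only bottlenecks are the links that connect the nodes to the network. The time at which the last peer has the whole file is the \emph{makespan}. We ask how closely its minimum can be approached by an efficient algorithm when the links are all different.

\subsection{P2P file dissemination background and related work}

Mundinger, Weber and Weiss \cite{mww} proposed the minimal makespan as a benchmark for peer-to-peer (P2P) systems such as BitTorrent. Their uplink-sharing model limits uploads only. They found the optimum for equal capacities and in the fluid limit of infinitely many parts. For unequal capacities and finite $M$ they gave a mixed integer program of exponential size. They also raised the problem of adding download capacities, especially when these differ between peers and are not positively correlated with the upload capacities.

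Kumar and Ross \cite{kr} solved that problem in the fluid limit. Their formula ignores the time for which a peer has to wait before it can forward a part. It can therefore be too small by an unbounded factor, even for equal capacities. Mathieu \cite{mathieu} studies how unequal upload capacities affect these delays in live streaming.

We show that the minimal makespan with both kinds of capacity, and a schedule achieving it, can be approximated to any fixed accuracy in polynomial time, for all $N$ and $M$ (Theorem~\ref{thm:main}). We use the model of Goetzmann, Harks, Klimm and Miller \cite{ghkm,ghk}. It adds download capacities to the model of \cite{mww} and replaces equal sharing of an uplink by freely adjustable rates. Parts are not coded, and each peer receives each part from a single sender.

\subsection{Scheduling background and related work}

For one part and no download constraints, Khuller and Kim \cite{kk} proved NP-hardness, analysed the rule that serves the fastest node first, and gave an approximation scheme. With download constraints, the problem is strongly NP-hard even when each peer's two capacities are equal, and this symmetric case has a $(1+2\sqrt2)$-approximation for one part \cite{ghkm,ghk}. Erlebach, Garg, Gupta and Trehan \cite{eggt} obtained the first approximation algorithm for unrelated upload and download capacities. It treats one part and achieves makespan $18T^*+P$, where $T^*$ is the optimum and $P$ is the time that the slowest peer needs to download the part. We know of no earlier approximation scheme with download constraints, even for $M=1$, and of no constant factor valid for all $N$ and $M$.

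There are three difficulties. A good uploader may be a poor downloader, so there is no natural order in which to serve the peers. Transfers of very different durations share links, and the rate of each must suit both of its ends at every instant. Finally, the parts compete for the same nodes, so that schedules for single parts cannot simply be superposed.

We use some standard tools: guessing the makespan and relaxing the capacities \cite{hs}, and rounding a vertex of a linear program \cite{lst}. The averaging in Lemma~\ref{lem:standard} is related to the shifting technique of \cite{hm}. Lemma~\ref{lem:hubs} serves the fastest nodes first, as in \cite{kk}, and Lemma~\ref{lem:fluid} adapts the two-hop fluid strategy of \cite{mww,kr}.

\subsection{Outlook}

Section~\ref{s:model} gives the model, the main theorem and four simplifying lemmas. Section~\ref{s:few} treats a bounded number of parts. We show that, up to scaling and translation, a bounded number of rate functions suffices. The errors made in rounding a linear program are then absorbed by a set of fast peers. Section~\ref{s:many} treats a large number of parts. There we show that a small sample of the peers can spread a part almost as quickly as the whole population, apart from its best few uploaders. This lets us give different parts disjoint sets of peers, after which a bounded number of constraints describes the competition between parts. Section~\ref{s:disc} discusses what remains open.

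\section{The Model with Download Capacities}\label{s:model}

The server is node $0$ and the peers are nodes $1,\dots,N$. Each part has size $1$. Node $i$ has rational upload capacity $C_i\ge0$, with $C_0>0$. Peer $j$ has download capacity $D_j>0$, which is rational or infinite.

A \emph{schedule} specifies a \emph{ready time} $a_{jk}$ for each node $j$ and part $k$, with $a_{0k}=0$. For each peer $j$ and part $k$ it also specifies a \emph{transfer}. This consists of a sender $i$ and a \emph{profile}, which is a rate function $\rho\ge0$ of integral $1$ that vanishes outside the \emph{window} $[a_{ik},a_{jk}]$. Thus the transfers of each part form a tree rooted at the server. The \emph{height} of a profile is its supremum.

The schedule is \emph{feasible} if at all times the rates out of $i$ sum to at most $C_i$ and the rates into $j$ sum to at most $D_j$. Its makespan is $\max a_{jk}$, and $T^*$ is the infimum of the makespan over feasible schedules. In the \emph{quota version} we are also given $q\in\{1,\dots,N\}$. We may then choose any set of at least $q$ peers to be \emph{present}, and schedule only those.

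\begin{theorem}\label{thm:main}
For every fixed $\eps>0$ there is a deterministic algorithm that computes a feasible schedule of makespan at most $(1+\eps)T^*$ in time polynomial in $N$, $M$ and the encoding length of the capacities.
\end{theorem}

This follows from Theorems~\ref{thm:few} and~\ref{thm:many} below. It is enough to obtain a factor $1+O(\eps)$, and we take $1/\eps$ to be a large integer. The constants in $O(\eps)$ are absolute. Other implied constants may depend on $\eps$.

A schedule is \emph{nearly feasible} if it becomes feasible when all capacities are multiplied by some $\sigma=1+O(\eps)$. We always have $\sigma\le2$. Slowing such a schedule down by the factor $\sigma$ makes it feasible. In a nearly feasible schedule, the window of a transfer from $i$ to $j$ has length
\begin{equation}\label{e:window}
\ell\ge\frac1{2\min(C_i,D_j)}.
\end{equation}
Call an instance \emph{normalized} if it has a feasible schedule of makespan at most $1$ and every nonzero capacity is a power of $1+\eps$ in $[1,2NM/\eps]$.

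\begin{lemma}\label{lem:norm}
With or without a quota, it suffices to find nearly feasible schedules of makespan $1+O(\eps)$ for normalized instances in polynomial time.
\end{lemma}

\begin{proof}
We have $1/C_0\le T^*\le NM/\min(C_0,D_1,\dots,D_N)$. Hence one of polynomially many trial values $T$ satisfies $T^*<T\le(1+\eps)T^*$. We try all of them and keep the best feasible result. Rescale time so that $T=1$.

Take a feasible schedule of makespan at most $1$. Let $r(t)$ be the sum of all its rates, and put $\Lambda=NM/\eps$. Slow the schedule down at time $t$ by the factor $1+r(t)/\Lambda$. The total rate is now at most $\Lambda$, and the makespan has grown by at most $NM/\Lambda=\eps$. So makespan $1$ is attainable after we cap all capacities at $\Lambda$, multiply them by $1+\eps$, and round them up to powers of $1+\eps$. A capacity below $1$ cannot carry any transfer in this time. We set such upload capacities to $0$ and, in the quota version, delete peers with such download capacities. No capacity has grown by more than $(1+\eps)^2$.
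\end{proof}

The next two lemmas, and Lemma~\ref{lem:standard}, also apply to schedules from which some transfers have been omitted.

\begin{lemma}\label{lem:wait}
In a nearly feasible schedule, any of the peers' ready times $a_{ik}$ can be increased, each by at most $\eps/C_i$, at the cost of multiplying rates by at most $1+O(\eps)$.
\end{lemma}

\begin{proof}
Delete the portion of each transfer that precedes the new ready time of its sender. This portion has volume at most $2\eps$. Scale the remainder to volume $1$.
\end{proof}

\begin{lemma}\label{lem:spread}
Let $A=2(M/\eps)^2$. The profiles of a nearly feasible schedule can be changed so that it remains nearly feasible and every transfer with a window of length $\ell$ has height at most $A/\ell$.
\end{lemma}

\begin{proof}
Absorb $\sigma$ into the capacities and put $\gamma=\eps/M$. A transfer to $j$ with $D_j\ell<A$ needs no change. Consider the remaining transfers of one part $k$ from one sender $i$, and measure time from $a_{ik}$. Let their window lengths be $\ell_1\le\ell_2\le\cdots$ and their total rate be $f(t)$. Put
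\[
g(t)=f(t)+\gamma C_i,\qquad \Phi(t)=\int_0^t g,\qquad w_m=\lceil\gamma C_i\ell_m\rceil .
\]
Run the $m$th transfer at rate $g(t)/w_m$ while $m-1\le\Phi(t)<m-1+w_m$. It has volume $1$, and it ends in time because $\Phi(\ell_m)\ge m+\gamma C_i\ell_m$.

If $m$ is the least index running at time $t$, then all running indices lie in $[m,m+w_m)$, and each has rate at most $g(t)/w_m$. Their total rate is therefore at most $g(t)$. Each new height is at most $2C_i/w_m\le2/(\gamma\ell_m)$. This is at most $A/\ell_m$, and also at most $\gamma D_j$ for the receiver $j$. Summing over the $M$ parts, no load exceeds $1+\eps$ times the capacity.
\end{proof}

\begin{lemma}\label{lem:hubs}
Let $K\ge1$, and let $S$ be a set of peers with $\min(C_j,D_j)\ge K$, listed by decreasing upload capacity. We can find an initial segment $H$ of $S$ and a number $v\ge K$ such that either
\begin{enumerate}
\item[(i)] $H=S$ and $v=K$, or
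\item[(ii)] $|H|\ge v^5$ and $v$ is the least upload capacity in $H$.
\end{enumerate}
Moreover, any node of upload capacity at least $K$ that holds a part can get it to all of $H$ in time $22/\sqrt K$, using no other nodes.
\end{lemma}

\begin{proof}
Let the upload capacities in $S$ be $w_1\ge w_2\ge\cdots$. We use steps of length $2/\sqrt K$, in which each transfer has rate $\sqrt K/2$. A node of capacity at least $w\ge K$ can send $\lceil\sqrt w\rceil$ copies in one step. After one step the first $n_1=1$ peers hold the part. If the first $n_r$ hold it, then one step later so do the first $n_{r+1}=n_r\lceil\sqrt{w_{n_r}}\rceil$. If $S$ is exhausted within $11$ steps, we have (i). Otherwise let $H$ consist of the first $n_{11}$ peers and put $v=w_{n_{11}}$. Then $n_{11}\ge\prod_{r=1}^{10}\sqrt{w_{n_r}}\ge v^5$.
\end{proof}

\section{Centralized Solution for a Bounded Number of Parts}\label{s:few}

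In this section $M$ is fixed, and implied constants other than those in $O(\eps)$ may depend on it.

\begin{theorem}\label{thm:few}
For fixed $M$ and $\eps$, a feasible schedule within a factor $1+\eps$ of the optimum can be computed in polynomial time, with or without a quota.
\end{theorem}

The case without a quota is $q=N$. We work with a normalized instance and fix a feasible schedule of makespan at most $1$, which we call the \emph{original schedule}. To \emph{guess} something means to try all of polynomially many possibilities.

\subsection{Standard profiles}

Put $\beta=\eps/(8MA)$, $\Delta=\lceil\log_2(1/\beta)\rceil$ and $B=\Delta/\eps$. A transfer has \emph{scale} $s$ if its window length satisfies $2^{-s}\le\ell<2^{1-s}$.

Consider a nonnegative function that is supported in a subinterval of $[0,2]$ of length $2^{1-s}$ and is constant on the dyadic intervals of length $2^{-s-2B}$. Suppose that its integral over each of these is a multiple of $\eps2^{-2B-1}$, and that its total integral lies in $[1-2\eps,1]$. Dividing it by its integral gives a \emph{standard profile of scale $s$}. These profiles have height $O(2^s)$, and only $O(1)$ of them meet any given interval of length $O(2^{-s})$.

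\begin{lemma}\label{lem:standard}
Let a nearly feasible schedule have makespan less than $2$. Every transfer can be given a standard profile of its own scale, within the same window, so that the schedule remains nearly feasible. Moreover, at each node and time, the transfers with positive rate then have $O(1)$ different scales.
\end{lemma}

\begin{proof}
First apply Lemma~\ref{lem:spread}. Let $E_r$ be the operator that averages a function over the dyadic intervals of length $2^{-r}$. Replace each profile $\rho$ of scale $s$ by
\[
\bar\rho=\frac1B\sum_{r=s+B}^{s+2B-1}E_r\rho .
\]
Then set $\bar\rho$ to zero on every dyadic interval of length $2^{-s-B}$ that comes within $\beta\ell$ of one of the $2M$ ready times of the sender and the receiver. Since $2^{-s-B}\le\beta\ell$, this removes volume at most $2M\cdot4\beta\ell\cdot A/\ell=\eps$. A surviving interval on which $\bar\rho$ is not identically zero meets the window and contains neither of its ends. So it lies inside the window.

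Fix a node and a time $t$, and let $x$ be the distance from $t$ to the nearest ready time of this node. Suppose that a transfer into or out of the node has positive rate at $t$. Then $\beta\ell\le x$ by construction. Also $x\le\ell$, because one end of the window is a ready time of the node. The scales of all such transfers therefore differ by at most $\Delta$, and all the indices $r$ that they use lie in a set $I$ of at most $B+\Delta$ integers. If $f$ was the total upload rate of the node before averaging, the new total at $t$ is at most
\[
\frac1B\sum_{r\in I}E_rf(t)\le(1+\eps)\sup f .
\]
The same holds for downloads.

Finally, round the volume in each dyadic interval of length $2^{-s-2B}$ down to a multiple of $\eps2^{-2B-1}$. A window contains at most $2^{2B+1}$ such intervals, so each transfer loses at most a further $\eps$. Scale it back to volume $1$.
\end{proof}

\subsection{Hubs and roles}

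Let $K=(24M/\eps)^2$ and call a peer \emph{fast} if $\min(C_j,D_j)\ge K$. We run the algorithm both with and without the fast peers. Hence we may assume that either there are none, or one of them is present in the original schedule.

Apply Lemma~\ref{lem:hubs} to the fast peers, and call the members of $H$ \emph{hubs}. The number $v$ is polynomially bounded, and
\begin{equation}\label{e:nonhub}
\text{every peer $j$ that is not a hub has $C_j\le v$ or $D_j<K$.}
\end{equation}
If there are hubs, let $z_k$ be a node of upload capacity at least $K$ that is first among such nodes to be ready with part $k$. If $z_k$ is a peer, its sender has capacity below $K$. If there are no hubs, then $v=K$ and all references to $z_k$ and $t_k$ below are to be ignored.

We now modify the original schedule. Make all hubs present, give each of them the same ready time for part $k$ as $z_k$, and omit the transfers of part $k$ to hubs other than $z_k$. Next use Lemma~\ref{lem:wait} to add $\eps/v$ to $a_{jk}$ whenever $j\ne z_k$ is a peer with $C_j\le v$ that is not a hub.

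Every remaining window now has length at least $\eps/v$. If $C_i\le v$ or $D_j\le v$, this follows from \eqref{e:window}. Otherwise $j\neq z_k$, and by \eqref{e:nonhub} the receiver was delayed while the sender was not. Apply Lemma~\ref{lem:standard} and call the result the \emph{reference schedule}.

A \emph{label} consists of a part, a scale $s\ge0$ with $2^{1-s}>\eps/v$, and a standard profile of that scale supported in $[0,1+\eps]$. The number of labels is
\[
Q=\sum_sO(2^s)=O(v),
\]
and all their heights are $O(v)$. We guess each $z_k$ and, if it is a peer, the label through which it receives part $k$. Let $t_k$ be the time at which that profile ends, with $t_k=0$ if $z_k$ is the server.

A \emph{role} for a node says whether it is present. If it is, the role names the labels that it \emph{requests}, and the number of transfers of each label that it \emph{offers}. We impose the following conditions, for a suitable $\sigma=1+O(\eps)$.
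\begin{itemize}
\item The server, the hubs and the $z_k$ are present.
\item A present peer requests one label for each part $k$, except that a hub other than $z_k$ requests none for $k$. A peer $z_k$ requests the guessed label.
\item The offered profiles sum to at most $\sigma C_i$, and the requested profiles sum to at most $\sigma D_i$.
\item No offered profile for part $k$ starts before the node has that part. This happens at time $0$ for the server, at $t_k$ for a hub, and at the end of the requested profile for any other peer.
\end{itemize}
An assignment of roles is \emph{balanced} if at least $q$ peers are present and each label is offered at least as often as it is requested.

A balanced assignment gives a schedule. We match requests to offers of the same label arbitrarily. At time $t_k$ we suspend all transfers for a \emph{pause} of length $24/\sqrt K$, in which $z_k$ gets part $k$ to the hubs by Lemma~\ref{lem:hubs}. The last $2/\sqrt K$ of the pause is kept in reserve. Every node has a part before it sends it, and the pauses last $\eps$ in total. So the schedule is nearly feasible and has makespan at most $1+2\eps$.

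\begin{lemma}\label{lem:roles}
We can list polynomially many roles for each node so that the lists contain a balanced assignment whose requests are those of the reference schedule.
\end{lemma}

\begin{proof}
Start from the roles in the reference schedule. Node $i$ offers a label of scale $s$ at most $4C_i2^{-s}$ times. Round this number up to a multiple of $\lceil\mu C_i2^{-s}\rceil$, where $\mu>0$ is a small constant. Zero stays zero, and any other number grows by less than $\mu C_i2^{-s}$. By Lemma~\ref{lem:standard}, only $O(1)$ offered labels have positive rate at any time. Each adds $O(\mu)C_i$ to the load, so for small $\mu$ the load grows by at most $\eps C_i$.

It remains to count the possibilities. There are $v^{O(1)}$ choices for the requests, and for the ready times $a_{ik}$ to within $\eps/v$. An offered profile of scale $s$ for part $k$ lies in $[a_{ik},a_{ik}+2^{1-s}]$. So each of the $O(\log v)$ scales has $O(1)$ candidate labels, and each of these has $O(1/\mu)$ possible rounded counts. This gives $v^{O(1)}$ roles.
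\end{proof}

\subsection{Choosing the roles}

\begin{proof}[Proof of Theorem~\ref{thm:few}]
Let $V>K$ be a sufficiently large constant.\medskip

\noindent{\bf Case 1:} $v\le V$.

There are $O(1)$ labels. Process the nodes one at a time by dynamic programming. The state records the number of present peers and the numbers of requests and offers of each label, with offers truncated at $N$. There are $N^{O(1)}$ states, and by Lemma~\ref{lem:roles} we find a balanced assignment.\medskip

\noindent{\bf Case 2:} $v>V$.

Now there are at least $v^5$ hubs, each of upload capacity at least $v$. All guesses below refer to the assignment of Lemma~\ref{lem:roles}.

Call a label for part $k$ \emph{early} if its profile starts before $t_k$. In the reference schedule, the sender of an early transfer is a node that was ready before $z_k$ in the original schedule. These nodes have upload capacities below $K$. They therefore form a tree of depth less than $K$, and each sends fewer than $K$ copies. Hence there are $O(1)$ early transfers. We guess their endpoints, together with the roles of these nodes and of the server. All other nodes are forbidden to request or offer early labels.

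Among the other nodes, call those with $C_i>v^3$ \emph{giants} and the rest \emph{ordinary}. The \emph{intake} of a giant is its list of requests, with two special values for hubs and for absent peers. A giant that is not a hub has $D_i<K$. By \eqref{e:window} its requests have bounded scales, so there are $O(1)$ possible intakes. For each intake we guess the number of giants that have it and the sum of their values $\lceil C_i\rceil$. Dynamic programming over the giants finds an assignment of permitted intakes with these totals. Fix this assignment.

Now form a linear program. Each ordinary node takes a convex combination of its listed roles. Each giant $i$ offers a real number $y_{i\lambda}\ge0$ of every label $\lambda$ that is not early and that its intake allows, subject to
\[
\sum_\lambda y_{i\lambda}\rho_\lambda(t)\le(1+\eps)\sigma C_i\quad\text{for all }t .
\]
Here $\rho_\lambda$ is the profile of $\lambda$, and only $O(v)$ values of $t$ need to be considered. We add the $Q+1$ inequalities that express balance.

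This program is feasible. For each intake, the total capacity of our giants is at least $1/(1+v^{-3})$ times that in the assignment of Lemma~\ref{lem:roles}. So they can share the corresponding offers in proportion to their capacities, while the ordinary nodes keep their roles.

Solve the program and round each $y_{i\lambda}$ up. This adds $O(Qv)=O(v^2)\le\eps C_i$ to the load of a giant. Fix these values and move to a vertex of the remaining polytope. At most $Q+1$ ordinary nodes now use more than one role. Give each of them one of those roles in which it is present. The quota is still met. An ordinary node makes at most $M$ requests and $4v^3$ offers, so at most
\[
(Q+1)(M+4v^3)\le v^5
\]
requests cannot be matched to offers. None of these is early.

Assign a different hub to each unmatched request. Suppose that the request is by peer $j$ for part $k$. If $D_j\ge K$, the hub serves it in the reserved portion of the pause at $t_k$. If $D_j<K$, the hub serves it with the requested profile. That profile starts no earlier than $t_k$ and has height at most $2K\le\eps v$, so the hub is only slightly overloaded. We obtain a nearly feasible schedule of makespan at most $1+2\eps$, and Lemma~\ref{lem:norm} completes the proof.
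\end{proof}

\section{Centralized Solution for Many Parts}\label{s:many}

\begin{theorem}\label{thm:many}
For every fixed $\eps$ there is an $M_0$ such that, for instances with $M\ge M_0$, a feasible schedule of makespan at most $(1+\eps)T^*$ can be computed in time polynomial in $N$, $M$ and the encoding length of the capacities.
\end{theorem}

Throughout this section $M$ is large in terms of $\eps$. Implied constants no longer depend on $M$, and $o(1)$ refers to $M\to\infty$, uniformly in $N$ and the capacities. Write $C=\sum_{i=0}^NC_i$. A normalized instance satisfies
\begin{equation}\label{e:fluid}
C_0\ge M,\qquad D_j\ge M\ \text{ for all }j,\qquad C\ge MN .
\end{equation}

Call a node \emph{active} if $C_i\ge\sqrt M$. The inactive peers have total capacity at most $N\sqrt M=o(C)$. In time $1/\sqrt M$ an active node can send $\lfloor C_i/\sqrt M\rfloor$ copies of a part. Repeated doubling gives the following, for any $\lambda$ bounded by a fixed polynomial in $M$.
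\begin{enumerate}
\item[(D)] If a part is held by $p$ active nodes, or by active nodes of total upload capacity $p$, then any $\lambda p$ or fewer active peers can be given it in time $o(1)$. Only the holders and the recipients are used.
\end{enumerate}

Our schedules consist of $1/\eps+O(1)$ \emph{periods} of length $\eps$, where this $O(1)$ is absolute. They are separated by pauses of length $o(1)$, in which the transfers of the periods are suspended. So the makespan is $1+O(\eps)$. A \emph{plain} transfer occupies one period at rate $1/\eps$. If a construction sends a part to a peer more than once, we keep only the transfer that finishes first.

\subsection{When the fluid bound is nearly attained}

\begin{lemma}\label{lem:fluid}
If \eqref{e:fluid} holds and some node $h$ has $C_h\ge C/M^5$, then we can construct a nearly feasible schedule of makespan $1+O(\eps)$.
\end{lemma}

\begin{proof}
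The case $N=1$ is trivial, so let $N\ge2$. Adding dummy parts if necessary, divide the file into $1/\eps$ batches with $b=\lceil\eps M\rceil$ positions each. All batches are treated in the same way.

Give each active peer $i$ an allowance of $\lceil(1+\eps)bC_i/M\rceil$ tasks, and give the server $\lceil(1+\eps)b(C_0-M)/M\rceil$. The allowances sum to at least
\[
(1+\eps)b\,(N-1-N/\sqrt M)\ge b(N-1).
\]
List $N-1$ tasks for the first position, then $N-1$ for the second, and so on. Hand out the list in consecutive blocks that respect the allowances. The nodes that receive tasks of a position are its \emph{relays}. Each node shares at most two positions with other relays.

Put $p=\max(1,\lfloor\eps C_h/M\rfloor)$. Since $N\le C/M\le M^4C_h$, we have $N/p\le2M^5/\eps$. A part is handled in three consecutive periods, using plain transfers.
\begin{enumerate}
\item The server sends it to one peer. This is $h$ if $p>1$ and $h\ne0$. Otherwise it is a relay of the position, or any peer if the server is the only relay.
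\item If $p>1$, node $h$ sends it to $p$ of the relays, or to all of them if there are fewer. In the following pause the remaining relays obtain it by (D). Running at half speed allows all positions to do this at once.
\item The relays send it to the at most $N-1$ peers that still lack it.
\end{enumerate}
We start one batch in each period. A peer receives a given position at the same stage in every batch, so it receives at most $b$ plain transfers per period. A node sends at most its allowance per period, with a further $b$ for the server and, if $p>1$, a further $bp\le\eps bC_h/M$ for $h$. All loads are within $1+O(\eps)$ of the capacities.
\end{proof}

The lemma does not use normalization. So whenever $M$ is large in terms of $\eps$ and $N<M^5$, the optimum is within a factor $1+O(\eps)$ of the fluid bound $M\max(1/C_0,\,1/\min_jD_j,\,N/C)$. In the remaining case that bound can be far too small.

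\subsection{Teams}

From now on the instance is normalized and $C_i<C/M^5$ for every node $i$. Sort the active peers by decreasing $C_j$, breaking ties by decreasing $D_j$. Deal them cyclically into $G=M^2$ \emph{teams}. The first member of each team is its \emph{leader}. All other peers, active or not, are \emph{followers}.

The capacities of two teams differ by at most $C/M^5$, so each team has capacity at most $2C/G$. Call a peer \emph{strong} if $C_j\ge M/2$. The strong peers form an initial segment of the list and have total capacity at least $C/2-C/M^5$. Hence the strong members of each team have total capacity at least $C/(3G)$. In particular, each team has at least $M^3/3$ members and its leader is strong.

The next lemma says that any one team can imitate the whole population of followers.

\begin{lemma}\label{lem:team}
Let $n\ge1$ be an integer. Consider a feasible schedule for one part, of makespan at most $1$, whose server has capacity $x\ge M/2$ and whose peers are followers. Suppose that the peers' ready times lie in an interval of length $t\le1$, and that the server and the peers have total upload capacity at least $n/(2M^3)$. Then, for every team $W$, a server of capacity $x$ can get the part to $\min(n,|W|)$ members of $W$ in time $t+O(\eps)$, using only peers in $W$.
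\end{lemma}

\begin{proof}
We transform the tree of the given schedule in three steps.\medskip

\noindent{\bf Step 1: removing inactive peers.}
Let $N_s\ge1$ be the number of strong followers. If the tree has more than $N_s$ peers, keep only the first $N_s$ to be ready.

Put $\omega=2/(\eps^2M)$, and delay each inactive peer by $\omega$ using Lemma~\ref{lem:wait}. The window of a transfer to an inactive peer now has length at least $\omega$. This is clear if the sender was not delayed, and otherwise it follows from \eqref{e:window}. Lemma~\ref{lem:spread}, applied with one part, reduces the heights of these transfers to at most $M$. By \eqref{e:fluid} we can now replace each inactive peer by a duplicate of a strong follower, using a different one each time.

The tree is nearly feasible, all its peers are active, and no follower occurs more than twice. Its total upload capacity, server included, is
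\begin{equation}\label{e:Y}
Y\ge\min\bigl(n/(2M^3),\,N_s\bigr).
\end{equation}

\noindent{\bf Step 2: removing large uploaders.}
Apply Lemma~\ref{lem:hubs} to $W$ with $K=\sqrt M$. In time $o(1)$ the server gets the part to a set $H\subseteq W$. If $H=W$, we are done. Otherwise let $X=x+\sum_{j\in H}C_j$, so that $X\ge v^6$.

An active follower has upload capacity at most that of the member of $W$ dealt in the preceding cycle. If the follower's capacity exceeds $v$, that member is in $H$. Hence the server and the peers of the tree with capacity above $v$ have total capacity at most $2GX$. Delete them. A node of capacity $w$ has at most $4w$ children, so what remains is a forest with at most $8GX$ roots. Its total capacity is $Y'\ge Y-2GX$.\medskip

\noindent{\bf Step 3: thinning the forest.}
By Lemma~\ref{lem:wait}, round the ready times in the forest up to multiples of $\eps/v$. The \emph{type} of a peer is $(C_j,\min(D_j,v))$. All senders in the forest have capacity at most $v$, so peers of one type are interchangeable. The \emph{state} of a node of the forest is its type together with its ready time. There are $O(v\log^2v)\le v^2$ states.

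Give every node of the forest the weight $1/(2G)$. For each state $\alpha$ consider two sums: the weight of the nodes in state $\alpha$, and the weight of their parents, counted once per child. Among all weightings in $[0,1]$ that preserve these sums, choose a vertex. It has at most $2v^2$ fractional weights. Select the nodes of weight $1$.

Suppose that there are $m$ active peers of some type. At most $2m$ nodes of the forest have this type, so at most $\lfloor m/G\rfloor$ of them are selected. Peers of one type are consecutive in the sorted list, so $W$ has at least $\lfloor m/G\rfloor$ of them. We can therefore identify the selected nodes with distinct members of $W$.

Let each selected node keep its outgoing profiles. Redirect each of these transfers, as far as possible, to a different selected node in the same state as its former receiver, and drop the rest. Discarding the fractional weights loses at most $2v^2\cdot4v$ transfers. Comparing the two preserved sums shows that the number of selected nodes left without a sender is at most
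\[
\frac{8GX}{2G}+8v^3=O(X).
\]
Serve these nodes first, using (D). Then run the redirected transfers, slowed down so as to be feasible. The total time is at most $(1+O(\eps))(t+\omega+\eps/v)+o(1)=t+O(\eps)$.\medskip

The selected nodes have total capacity at least $Y'/(2G)-2v^3$. Together with the server and $H$, the holders of the part therefore have capacity $\Omega(Y/G)$. By \eqref{e:Y} and (D), any $\min(n,N_s+1,|W|)$ members of $W$ can now be served in time $o(1)$. This finishes the proof if $n\le N_s+1$. Otherwise we serve all strong members of $W$, of which there are at most $N_s+1$. Their capacity is at least $C/(3G)\ge N/(3M)$, so one more use of (D) serves all of $W$.
\end{proof}

\subsection{Plans}

Divide the followers into \emph{classes} according to the value of $\min(D_j,M/\eps)$. There are $R=O(1)$ classes. Let class $r$ have $n_r$ members and common value $D^{(r)}$.

Call the server and the leaders \emph{sources}. For each source $i$, class $r$ and team $W$, run the algorithm of Theorem~\ref{thm:few} with one part, a server of capacity $C_i$, the peers $W$, and quota $\min(n_r,|W|)$. We call the results the \emph{team schedules}. Let $\tau_{ir}$ be the largest of their makespans over all teams.

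The \emph{kind} of source $i$ is the vector $\kappa$ with $\kappa(r)=\lceil\tau_{ir}/\eps\rceil$ if $\tau_{ir}\le2$, and $\kappa(r)=\infty$ otherwise. The server is marked so that it forms a kind by itself. There are $O(1)$ kinds.

Divide $[0,1]$ into \emph{epochs} $1,\dots,1/\eps$ of length $\eps$. An \emph{itinerary} for a part consists of a release epoch $e_0$ and, for each class $r$, a kind $\kappa_r$, an epoch $f_r$ and a delivery epoch $e_r$. These must satisfy
\begin{equation}\label{e:itin}
e_0\le f_r,\qquad f_r+\kappa_r(r)\le e_r+L,
\end{equation}
where $L$ is a sufficiently large absolute constant. The intention is that a source of kind $\kappa_r$ obtains the part in epoch $f_r$ and starts to spread it for the benefit of class $r$.

A \emph{plan} assigns an itinerary to every part so that the following hold for each epoch $e$, where $\eps'=(1+\eps)\eps$.
\begin{enumerate}
\item[(a)] At most $\eps'C_0$ parts have $e_0=e$.
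\item[(b)] For each kind $\kappa$ of leaders, at most $\eps'\sum_{i\text{ of kind }\kappa}D_i$ parts have $(\kappa_r,f_r)=(\kappa,e)$ for some $r$.
\item[(c)] For each class $r$, the number $m_{re}$ of parts with $e_r=e$ is at most $\eps'D^{(r)}$.
\item[(d)] $\sum_rn_rm_{re}\le\eps'C$.
\end{enumerate}

\begin{lemma}\label{lem:plan}
A plan exists and can be found in polynomial time.
\end{lemma}

\begin{proof}
Take a feasible schedule of makespan at most $1$. For part $k$ and class $r$, let $t_{kr}$ be the first time at which the nodes that are ready with $k$ have total upload capacity at least $n_r/M$. Group these nodes by their nearest ancestor that is a source, counting a source as its own ancestor. One of the at most $G+1$ groups has capacity at least $n_r/(2M^3)$. Let $i(k,r)$ be its source. The other members of the group are followers.

We choose a random itinerary for part $k$. Take $\xi$ uniformly in $(0,1)$, and let $\theta_j$ be the first time at which the transfer of $k$ to peer $j$ has delivered volume $\xi$. The probability that $\theta_j$ lies in a given interval is the volume delivered in that interval. Put $\theta_0=\min_j\theta_j$. This minimum is attained by a transfer from the server.

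For each class $r$, pick a uniformly random member $j$. Put $\delta_r=\theta_j$ if $\theta_j\ge t_{kr}$, and $\delta_r=1$ otherwise. At most $n_r/M$ units of part $k$ are sent before $t_{kr}$, so the second case has probability at most $1/M$. Let $e_0$, $f_r$ and $e_r$ be the epochs containing $\theta_0$, $\theta_{i(k,r)}$ and $\delta_r$, and let $\kappa_r$ be the kind of $i(k,r)$.

Write $i=i(k,r)$. We have $\theta_0\le\theta_i\le\delta_r$, and the ready times of the followers in the group of $i$ lie in $[\theta_i,\delta_r]$. Lemma~\ref{lem:team} and Theorem~\ref{thm:few} give $\tau_{ir}\le\delta_r-\theta_i+O(\eps)$. This proves \eqref{e:itin}.

Now sum over the parts. The capacity constraints of the schedule in epoch $e$ bound the expected values of the quantities in (a)--(d) by
\[
\eps C_0,\qquad \eps\sum_{i\text{ of kind }\kappa}D_i,\qquad \eps D^{(r)}+1,\qquad \eps C+N,
\]
respectively. If $D^{(r)}=M/\eps$, the third bound holds because there are only $M$ parts.

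There are $O(1)$ itineraries. Round the expected number of parts on each of them up to an integer, and discard the surplus parts. This adds $O(1)$ to the first three bounds and $O(N)$ to the last. By \eqref{e:fluid}, conditions (a)--(d) hold for large $M$. To find a plan, try all $M^{O(1)}$ ways of choosing the number of parts on each itinerary.
\end{proof}

\subsection{From a plan to a schedule}

\begin{proof}[Proof of Theorem~\ref{thm:many}]
By Lemmas~\ref{lem:norm}, \ref{lem:fluid} and~\ref{lem:plan}, it remains to turn a plan into a nearly feasible schedule. We use $1/\eps+L+2$ periods.

Give each part $k$ a team of its own as a \emph{store}, and give each pair $(k,r)$ a team of its own as a \emph{carrier}. This takes $M(R+1)\le G$ teams, of total capacity $O(C/M)$. The active followers in the other teams are \emph{relays}. The server, the leaders and the inactive peers have total capacity $o(C)$, so the relays have capacity $(1-o(1))C$. Activities of different sorts that fall in the same pause are run one after another.\medskip

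\noindent{\bf Release.}
The server sends the parts in order of their release epochs, making $\lceil\eps'C_0\rceil$ plain transfers per period. Each part goes to a follower in its store. In the next pause, (D) passes it to $G$ followers in that store, one for each leader. By (a), a part is stored by the end of the pause after period $e_0$. By \eqref{e:fluid}, at least $\min(M,e\lceil\eps M\rceil)$ parts are stored by the end of the pause after period $e$.\medskip

\noindent{\bf Leaders.}
Distribute the parts counted in (b) for kind $\kappa$ and epoch $e$ among the leaders of that kind, giving at most $\lceil\eps'D_i\rceil$ to leader $i$. The leader that is given part $k$ is the source for all pairs $(k,r)$ with $(\kappa_r,f_r)=(\kappa,e)$.

In period $e+1$, leader $i$ fetches those of its assigned parts that it has not yet fetched. It adds other stored parts that it has not fetched, as far as they exist, up to a total of $\lceil\eps'D_i\rceil$. Each part comes by a plain transfer from the store member reserved for this leader. By induction, the leader has fetched at least $\min(M,e\lceil\eps M\rceil)$ parts by the end of period $e+1$. So every leader has the file after period $1/\eps+1$.\medskip

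\noindent{\bf Carriers.}
Consider a pair $(k,r)$ with source $i$, which may be the server. In the team schedule for $i$, $r$ and the carrier of $(k,r)$, the server has at most $2C_i$ children. We give part $k$ to all of them in the pause after period $f_r+1$, as follows.

The store of $k$ supplies one child, and source $i$ supplies up to $\lfloor C_i/M^2\rfloor$ more. A store does this for at most $R$ pairs. A source does it for at most $MR$ pairs, so it can run all these transfers simultaneously at rate $M/R$. Both steps take time $o(1)$. At least a fraction $1/(2M^2)$ of the children now hold the part, and (D) supplies the others.

The rest of the team schedule runs during the next $\kappa_r(r)$ periods. By \eqref{e:itin}, at least $\min(n_r,|W|)$ members of the carrier $W$ hold part $k$ by the end of period $e_r+L+1$.\medskip

\noindent{\bf Delivery.}
In period $e+L+2$ we deliver part $k$ to class $r$, for all pairs with $e_r=e$. Allow relay $i$ to make $\lfloor(1+3\eps)\eps C_i\rfloor$ plain transfers in this period. These allowances sum to at least $(1+2\eps)\eps C$.

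Give each pair in turn a minimal set of unused relays whose allowances sum to at least $n_r$. Each pair wastes less than one allowance, so the total waste is at most $MR\cdot C/M^5$. By (d), the relays do not run out. A pair with carrier $W$ has at most $n_r$ relays. It also has at most $2G|W|$, because this bounds the number of active peers. So its carrier can give the part to its relays in the preceding pause, by (D). Different pairs use disjoint sets of nodes for this. The relays then serve the whole class during the period.\medskip

\noindent{\bf Capacities.}
Every peer now receives every part, and the pauses are feasible. During a period, each node uploads in just one function: as the server, a store member, a carrier member or a relay. Its upload load is within $1+O(\eps)$ of its capacity. By (c) and the rule for leaders, peer $j$ receives at most $\eps'D_j+1$ plain transfers per period.

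The only conflict is that $j$ may also receive one transfer as a carrier member, with some profile $\rho\le D_j$. We resolve it by giving each plain transfer to $j$ a rate proportional to $D_j-\rho(t)$ over its period. This function has integral at least $\eps D_j-1$ over the period. The total download rate of $j$ is therefore at most
\[
\rho(t)+\frac{\eps'D_j+1}{\eps D_j-1}\bigl(D_j-\rho(t)\bigr)\le(1+O(\eps))D_j .
\]
Each modified transfer has height at most $D_j/(\eps D_j-1)=(1+o(1))/\eps$, so upload loads grow by a factor of only $1+o(1)$. The schedule is nearly feasible and has makespan $1+O(\eps)$.

The construction makes polynomially many calls to the algorithm of Theorem~\ref{thm:few} with one part, and all its other steps take polynomial time.
\end{proof}

\section{Discussion}\label{s:disc}

With adjustable rates and uncoded parts, the benchmark proposed in \cite{mww} can be computed to any fixed accuracy in polynomial time, whatever the upload and download capacities and the number of parts. By \cite{ghkm,ghk}, it cannot be computed exactly in polynomial time unless $\mathrm P=\mathrm{NP}$.

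The degree of our polynomial grows very rapidly with $1/\eps$, so the algorithm is not a practical one. We do not know whether the degree can be made independent of $\eps$.

Our schedules suspend transfers and share links unequally. We make no claim for models that forbid this, such as that of \cite{mww} with its fair sharing and continuity assumptions. Two more permissive models are not covered either. One is the migratory model of \cite{eggt}, in which a peer may assemble a part from several senders. The other allows network coding. In both, a part no longer travels along a tree, and the proofs of Lemmas~\ref{lem:team} and~\ref{lem:plan} rely on that tree.

\end{document}
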